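# Propagating conditional probability tables on join graphs with cycles

Claude

*Autonomous unpublished manuscript*

**Abstract** Butz, Yao and Hua showed that the messages in a *join tree* (JT) can be split into *conditional probability tables* (CPTs). We ask whether their architecture needs a tree. For discrete Bayesian networks with positive CPTs and no evidence, it does not. With a modified waiting rule, it terminates on every join graph in which each variable occupies a subtree. Its output is the unique positive fixed point of iterative join-graph propagation, and that iteration reaches it in finitely many rounds. We give a necessary and sufficient condition, testable in polynomial time, for a computed marginal to be exact for all positive CPTs. If every single-variable marginal is exact in this sense, using nodes of at most $k$ variables and separators of at most $s$, then some JT has nodes of at most $k+\beta s$ variables. Here $\beta$ is the first Betti number of the ancestor order, and the bound is tight up to a constant factor. Finally, deciding whether an exact join graph with nodes of at most $k$ variables exists is NP-hard for a fixed constant $k$.

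**Keywords** Bayesian networks · Join graphs · Generalized belief propagation · Covering graphs

## 1 Introduction

Inference in a *Bayesian network* (BN) (Pearl 1988) is commonly organized as message passing between clusters of variables. If the clusters form a JT, propagation terminates with exact marginals (Shafer and Shenoy 1990), but the clusters may be large. *Iterative join-graph propagation* (IJGP) (Mateescu et al. 2010), a form of generalized belief propagation, keeps them small by allowing cycles. In general it gives up both termination and exactness.

Butz et al. (2009) introduced a JT architecture in which a separator has storage registers for each individual variable. The registers hold CPTs that respect one ancestral numbering, and each node ends with a local BN. Their Rule 3 makes a node wait for all its other neighbours before sending, so no message can travel along a cycle. Yet the CPT for one variable depends only on the CPTs for that variable and earlier ones. This suggests a question: *does the architecture need a tree, and what does it compute without one?*

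The closest earlier results concern Pearl's algorithm, whose separators are single variables. Without evidence it stabilizes after finitely many passes (Bidyuk and Dechter 2001). It is then exact if any two variables are joined by at most one directed path (Shimony and Domshlak 2003). Murphy and Weiss (2001) related clustered filtering in dynamic BNs to one iteration of loopy propagation. For arbitrary join graphs, Mateescu et al. (2010) proved finite convergence of the set of zero beliefs. General conditions for uniqueness or convergence restrict the graph or the strength of the potentials (Heskes 2004; Mooij and Kappen 2007).

We answer the question for positive CPTs and inference not involving evidence. Propagation terminates on every join graph, however strong the dependencies, and IJGP converges finitely to the same result (Theorem 1). One criterion characterizes exactness and contains both JTs and the class of Shimony and Domshlak (Theorem 2). A linear-algebraic invariant of the network limits what cycles can save (Theorem 3). Finding the best exact join graph is NP-hard even at a constant node size (Theorem 4), whereas for JTs this takes linear time (Bodlaender 1996).

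Two tools are borrowed. Unrolling a loopy computation into a tree is standard in the analysis of belief propagation (Weiss 2000). Obtaining a decomposition with cycles as a quotient of a tree decomposition of a cover is the method of Diestel et al. (2022).

Section 2 fixes terminology, and Section 3 presents the architecture. Section 4 treats convergence and correctness. Section 5 compares exact join graphs with JTs, Section 6 proves hardness, and Section 7 concludes.

## 2 Definitions

Let $D$ be the *directed acyclic graph* (DAG) of a BN on a finite set $U$. Each variable has a finite domain with at least two values. We write $P_v$ for the parents of $v$, and $An(X)$ for $X$ together with its ancestors. All entries of the CPTs $p(v|P_v)$ are assumed positive, and there is no evidence. Fix an ancestral numbering $\prec$, in which parents precede children, and let $S^{\prec v}=\{u\in S: u\prec v\}$.

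**Definition 1** A *join graph* $\Gamma$ for $D$ is a finite connected graph without loops, with the following data.

- Each node $i$ has a set $N_i\subseteq U$.
- Each edge $e$ has a *separator* $S_e$, possibly empty, contained in the sets at both its ends.
- Each variable $v$ has a *home* node $h(v)$ that contains $\{v\}\cup P_v$ and is assigned $p(v|P_v)$.

For each $v$, the nodes and edges containing $v$ must form a tree $\Gamma_v$, which we root at $h(v)$. The *size* of $\Gamma$ is $\max_i|N_i|$. We put $\ell=\sum_e|S_e|$.

A JT is a join graph that is itself a tree.

**Definition 2** Let $\psi_i$ be the product of the CPTs assigned to $i$. IJGP keeps a positive *message* on $S_e$ in each direction of each edge $e$. It updates the message leaving $i$ along $e$ by

$$m_{i\to e}\ \leftarrow \sum_{N_i-S_e}\psi_i\prod_{f\ne e}m_{f\to i}, \tag{1}$$

where $m_{f\to i}$ enters $i$ along $f$. Messages differing by a constant factor are identified. The *belief* at $i$ is the normalized product of $\psi_i$ and all messages entering $i$. A *step* updates some set of messages simultaneously. A *round* is a sequence of steps that updates every message at least once.

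**Definition 3** The *route* of an arc $u\to v$ is the path in $\Gamma_u$ from $h(u)$ to $h(v)$. The route of a walk in $D$ concatenates the routes of its arcs, reversing those of arcs traversed backwards. Two walks in $\Gamma$ are *equivalent* if they become equal after repeatedly cancelling an edge followed by its reversal.

## 3 Modeling inference on a join graph

We replace the allocation and waiting rules of Butz et al. (2009) as follows.

**Rule 1.** For each edge $e$ and each $v\in S_e$, allocate one register $(e,v)$, directed away from $h(v)$ in $\Gamma_v$. The *CPT for $v$ at node $i$* is $p(v|P_v)$ if $i=h(v)$. Otherwise it is the content of the unique register for $v$ entering $i$.

**Rule 2.** A register $(e,v)$ leaving $i$ waits until $i$ has its CPTs for all $u\in N_i$ with $u\preceq v$.

**Rule 3.** The product of those CPTs is a distribution. Fill $(e,v)$ with its conditional distribution of $v$ given $S_e^{\prec v}$.

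There is no deadlock. Order the registers by their variable, and those of one variable by distance from its home. Each register then waits only for earlier ones, so propagation ends after $\ell$ table computations.

At that point node $i$ has a local BN with one CPT per variable. Let $\hat p_i(N_i)$ be its joint distribution. Since parents precede children, the product in Rule 3 is a marginal of $\hat p_i$. Thus a register $(e,v)$ leaving $i$ holds $\hat p_i(v|S_e^{\prec v})$.

*Example 1* Take the arcs $a\to b$, $a\to c$, $b\to d$, $c\to d$. Arrange the nodes $ab$, $ac$, $bcd$ in a triangle with separators $a$, $b$, $c$, and let $h(a)=ab$. Node $ab$ sends $p(a)$ to $ac$, after which $bcd$ receives $p(b)$ and $p(c)$. Its local BN is $p(b)\,p(c)\,p(d|b,c)$.

**Lemma 1** *Let $m_{i\to e}$ be the product of the registers leaving $i$ along $e$. These messages are a fixed point of (1), with beliefs $\hat p_i$.*

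*Proof* By Rule 1, $\hat p_i=\psi_i\prod_f m_{f\to i}$. Hence

$$\hat p_i(S_e)=m_{e\to i}\cdot\sum_{N_i-S_e}\psi_i\prod_{f\ne e}m_{f\to i}. \tag{2}$$

By the chain rule, $\hat p_i(S_e)=\prod_{v\in S_e}\hat p_i(v|S_e^{\prec v})$. If $(e,v)$ leaves $i$, the factor for $v$ is its content by Rule 3. If $(e,v)$ enters $i$, the factor is again its content, because that content is the CPT for $v$ in the local BN and has parent set $S_e^{\prec v}$. So $\hat p_i(S_e)=m_{e\to i}\cdot m_{i\to e}$. Dividing (2) by $m_{e\to i}$ gives the claim. □

On a JT, the fixed point of (1) consists of the Shafer–Shenoy messages, so $\hat p_i=p(N_i)$. This is the case treated by Butz et al. (2009), whose labeling algorithm also shortens the conditioning sets.

## 4 Convergence and correctness

**Theorem 1** *For a BN with positive CPTs and no evidence, IJGP on any join graph reaches the messages of Lemma 1 within $2\ell$ rounds, from any positive starting messages. In particular, these messages are its only positive fixed point, and the distributions $\hat p_i$ do not depend on $\prec$.*

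*Proof* Let $d_v$ be the height of $\Gamma_v$, so that $\sum_v d_v\le\ell$. We show by induction on $|U|$ that any two runs with the same schedule agree from the end of round $2\sum_v d_v$ onward. Starting one run at the fixed point of Lemma 1 then proves the theorem. If $U$ is empty, all messages are constants.

Otherwise let $v$ be the last variable, so that no CPT but its own involves $v$. A message on an edge of $\Gamma_v$ is *upward* if it points toward $h(v)$, and *downward* if it points away. An upward message is computed from upward messages lower in $\Gamma_v$ and from factors not involving $v$. After $d_v$ rounds, therefore, all upward messages are constant in $v$ and remain so.

From then on, form messages $m'$ by summing $v$ out of every message on $\Gamma_v$. We claim that $m'$ is a run of IJGP for the BN and join graph with $v$ deleted. Consider an update at node $i$.

- If $v\notin N_i$, or the message is upward, no factor in (1) depends on $v$, and the claim is immediate.
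- In every other case, only one factor can depend on $v$. It is either $p(v|P_v)$ or the downward message entering $i$. The variable $v$ is summed out, in (1) or in forming $m'$. This replaces that factor by $1$ or by its primed version, as required.

By induction, the two primed runs agree after a further $2\sum_{u\ne v}d_u$ rounds. From that time the original runs agree on all messages that are not downward. A downward message is computed from such messages, assigned CPTs, and at most one downward message, which lies one level higher. So all messages agree after $d_v$ more rounds. □

*Example 2* Wind a chain $v_0\to\dots\to v_\ell$ around a cycle of $L\ge3$ nodes, with $\ell\ge L$. Put $h(v_t)=t \bmod L$, and for $t<\ell$ let $\Gamma_{v_t}$ be the edge from $h(v_t)$ to $h(v_{t+1})$. Starting from constant messages, all messages factor over single variables, and IJGP performs ordinary propagation along the chain. With synchronous updates, $p(v_0)$ first affects the belief of $v_\ell$ in round $\ell$. Hence Theorem 1 is tight up to a factor of two.

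To identify $\hat p_i$, let $\tilde\Gamma$ be the *universal cover* of $\Gamma$, the tree of non-backtracking walks from a fixed node. The preimage of $\Gamma_v$ is a disjoint union of trees isomorphic to $\Gamma_v$. We regard each as a new variable, a *copy* of $v$. A node above $i$ contains exactly one copy of each variable in $N_i$.

The home of a copy of $v$ is its unique node above $h(v)$. Its parents are the copies of the variables of $P_v$ at that node, and its CPT is that of $v$. This defines a possibly infinite BN $\tilde D$ with JT $\tilde\Gamma$. Every copy has finitely many ancestors, so each finite set of copies has a well-defined marginal $\tilde p$.

For each arc $u\to v$, every copy of $v$ has exactly one parent above $u$. Likewise every copy of $u$ has exactly one child above $v$, since its tree contains exactly one node above $h(v)$. A walk in $D$ therefore lifts uniquely from any copy of its first variable. The lifted walk follows the lifted route, which gives the following fact.

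$(*)$ *Two walks in $D$ with the same ends, lifted from the same copy, end at the same copy if and only if their routes are equivalent.*

**Lemma 2** *If the node $\tilde\imath$ lies above $i$, then $\hat p_i$ is the marginal of $\tilde p$ on the copies at $\tilde\imath$.*

*Proof* Let $B$ be the ball of radius $\ell$ around $\tilde\imath$. Let $V$ consist of the copies meeting $B$ and all their ancestors. The union of $B$ and the trees of these copies, with node sets restricted to $V$, is a finite JT for the BN on $V$. Apply Rules 1–3 to it, ordering copies by $\prec$ and breaking ties arbitrarily. Nodes of $B$ keep all their variables and registers.

Number the registers of $\Gamma$ as $1,\dots,\ell$ in an order of filling. By induction on $t$, a register above register $t$ has the same content as register $t$ whenever its sending node is within distance $\ell-t+1$ of $\tilde\imath$. Indeed, it is computed by the same formula from assigned CPTs and from registers with smaller numbers, whose senders are at most one step farther away.

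Thus $\tilde\imath$ receives the same local BN as $i$. On a finite JT this local BN gives the true marginal. □

**Theorem 2** *For a node $i$ and a set $X\subseteq N_i$, the following are equivalent.*

*(a) $\hat p_i(X)=p(X)$ for all positive CPTs.*

*(b) For each $u\in An(X)$, the following walks from $h(u)$ to $i$ are all equivalent: the route of a directed path, possibly trivial, from $u$ to some $x\in X$, followed by the path in $\Gamma_x$ from $h(x)$ to $i$.*

*Condition (b) can be tested in polynomial time. If it fails, then $\hat p_i(X)\ne p(X)$ for almost all CPTs.*

*Proof* Let $\tilde X$ be the copies of $X$ at $\tilde\imath$. Lifting the walks in (b) backwards from $\tilde\imath$ reaches exactly the homes of the copies of $u$ in $An(\tilde X)$. So (b) says that $An(\tilde X)$ has just one copy of each variable in $An(X)$. In that case the BNs on these two sets are isomorphic, and Lemma 2 gives (a).

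Suppose instead that $An(\tilde X)$ has $c\ge2$ copies of some $u$. Name two values of each variable $0$ and $1$. Let $u$ be a fair bit regardless of its parents. Let every other variable be $1$ if some parent is nonzero, and $0$ otherwise. Then

$$p(X=0)=\tfrac12,\qquad \tilde p(\tilde X=0)=2^{-c}.$$

These particular CPTs are not positive, but both probabilities are polynomials in the free CPT parameters. Their difference is therefore a nonzero polynomial, which vanishes only on a set of measure zero. Lemma 2 now gives the last assertion and refutes (a).

To test (b), process $An(X)$ in decreasing order and store one cancelled walk for each variable. For $u$, compare the walks obtained through its children in $An(X)$, and the direct walk if $u\in X$. Each has length at most $\ell$. □

**Definition 4** A join graph is *exact* if $\hat p_{h(v)}(v)=p(v)$ for every variable $v$ and all positive CPTs.

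Taking $X=\{v\}$ and $i=h(v)$ in Theorem 2 gives the next result.

**Corollary 1** *A join graph is exact if and only if any two directed paths with the same ends have equivalent routes.*

*Example 3* In a JT, all walks with the same ends are equivalent. In the join graph of Pearl's algorithm, which has one node per family and one edge per arc, different directed paths are never equivalent. So Corollary 1 recovers both known exact cases. In Example 1, the two paths from $a$ to $d$ go around opposite sides of the triangle, and the marginal of $d$ is almost always wrong.

## 5 Exact join graphs versus join trees

**Definition 5** An assignment of real numbers to the arcs of $D$ is *balanced* if directed paths with the same ends have equal sums. It is a *gradient* if it gives each arc $u\to v$ the value $\gamma(v)-\gamma(u)$, for some function $\gamma$. Let $\beta(D)$ be the dimension of the space of balanced assignments modulo gradients.

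Balanced assignments correspond to functions $f$ on ancestor–descendant pairs with $f(u,w)=f(u,v)+f(v,w)$. Thus $\beta(D)$ is the first Betti number of the order complex of the ancestor relation, and Gaussian elimination computes it in polynomial time.

Below we use the *deck transformations* of $\tilde\Gamma$, the automorphisms that preserve the projection to $\Gamma$. They act on $\tilde D$, and exactly one of them takes a given copy of a variable to another given copy. Only the identity fixes a node or an edge.

**Theorem 3** *If $D$ has an exact join graph of size $k$ whose separators have at most $s$ variables, then $D$ has a JT of size at most $k+\beta(D)s$. In particular, if $\beta(D)=0$, no exact join graph is smaller than the best JT.*

*Proof* We may treat the components of $D$ separately, so assume $D$ is connected. Let $K$ be a connected component of $\tilde D$, and let $H$ be the group of deck transformations preserving $K$. Every variable has copies in $K$, and they form one orbit of $H$.

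The trees of the copies in $K$ have as their union a subtree $T$ of $\tilde\Gamma$. Keep only the copies in $K$ at its nodes and edges, and form $\Gamma'=T/H$. Each variable occupies the image of one copy. This image is a tree, because the copy maps injectively to $\Gamma$ and hence to $\Gamma'$. So $\Gamma'$ is a finite join graph for $D$ that obeys the same bounds $k$ and $s$. It has two further properties.

(i) Directed paths with the same ends have equivalent routes in $\Gamma'$. By exactness and $(*)$ they lift to paths in $K$ with the same ends, and $T$ is a tree.

(ii) Every closed walk in $\Gamma'$ based at the home of a variable $v$ is equivalent to the route of a closed walk in $D$. Its lift to $T$ joins the homes of two copies of $v$ in $K$. Project any walk in $K$ between these copies.

Choose a spanning tree of $\Gamma'$, and orient the $r$ remaining edges. Given real weights on these edges, and zero on the others, assign to each arc of $D$ the signed sum along its route. By (i), this assignment is balanced. If it is a gradient, then by (ii) the weights sum to zero around every cycle of $\Gamma'$, so all are zero. Hence $r\le\beta(D)$.

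Delete these $r$ edges, and add the variables of their separators to every node and edge of the spanning tree. The result is a JT of size at most $k+rs$. □

A *bundle* of size $m$ consists of a variable without parents, its *root*, and $m-1$ variables whose only parent is that root.

*Example 4* Let $Q$ be a connected cubic expander on $n$ vertices, so that its treewidth $tw(Q)$ is $\Omega(n)$ (Grohe and Marx 2009). Create a bundle of size $m$ for each vertex. For each edge, create a variable whose parents are the two bundles at its ends.

Use one node for each bundle and one for the family of each edge variable, and join incident nodes with the bundle as separator. Each bundle has its own node as home. By Corollary 1 this join graph is exact, with $k=2m+1$ and $s=m$. For $m\ge2$, Pearl's algorithm is not exact on this network.

Modulo gradients, a balanced assignment vanishes inside bundles. It is then constant on the arcs from one bundle to one edge variable. So $\beta$ is the cycle rank of $Q$, namely $n/2+1$.

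In any JT, the nodes containing a whole bundle form a subtree, and these subtrees give a tree decomposition of $Q$. Every JT therefore has size at least $m(tw(Q)+1)=\Omega(k+\beta s)$. Thus Theorem 3 is tight up to a constant factor.

*Example 5* Take $m=1$ in Example 4, and add one common parent of all the roots. Summing along paths from this parent shows that every balanced assignment is a gradient, so $\beta=0$. Every exact join graph now has size $\Omega(n)$, although $|An(v)|\le4$ for all $v$.

## 6 Complexity of finding an exact join graph

We reduce from satisfiability of formulas with three properties: each clause has two or three distinct variables, each variable occurs at most three times, and two clauses share at most one variable. The usual replacement (Tovey 1984) produces such a formula from 3-SAT with three distinct variables per clause. For a variable with $d$ occurrences, create $\max(d,3)$ new variables, use a different one for each occurrence, and link them by a cycle of implications.

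Two literal occurrences *conflict* if they are complementary. The formula is satisfiable if and only if one occurrence can be chosen from each clause with no conflict among those chosen. A clause takes part in at most six conflicts, and two clauses have at most one between them.

Fix an integer $m$. For each clause, create bundles $A$ and $B$, and a bundle $W_\lambda$ for each occurrence $\lambda$. All have size $m$, except that $|A|=2m$ in a clause with two literals. The bundles of a clause thus have $5m$ variables in total. Add variables $x,y,z$ with

$$P_x=A\cup\bigcup_\lambda W_\lambda,\qquad P_y=A\cup B,\qquad P_z=B\cup\bigcup_\lambda W_\lambda .$$

The roots $a,b,w$ of $A,B,W_\lambda$ form with $x,y,z$ the *hexagon* of $\lambda$:

$$y\leftarrow b\to z\leftarrow w\to x\leftarrow a\to y .$$

Let $Z$ be this six-variable DAG in the abstract. For $t\in Z$, write $t_\lambda$ for the corresponding variable in the hexagon of $\lambda$.

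For each conflict $\{\lambda,\lambda'\}$, add a *torus* of 36 variables $(t,t')\in Z\times Z$. Its arcs change one coordinate along an arc of $Z$. For all $t\in Z$, add also the arcs $t_\lambda\to(t,y)$ and $t_{\lambda'}\to(y,t)$. This completes $D$.

**Lemma 3** *If the formula is satisfiable, then $D$ has an exact join graph of size at most $4m+255$.*

*Proof* Choose one occurrence per clause without conflicts. In a given clause, let $W^*$ be the bundle of the chosen occurrence, and let $W$ be the union of the other $W_\lambda$. Make a triangle of nodes

$$N_x=A\cup W\cup W^*\cup\{x\},\quad N_y=A\cup B\cup W\cup\{x,y,z\},\quad N_z=B\cup W\cup W^*\cup\{z\}.$$

The separators on $N_xN_y$, $N_yN_z$ and $N_zN_x$ are $A\cup W\cup\{x\}$, $B\cup W\cup\{z\}$ and $W^*$, respectively. The home of $x$ and $W^*$ is $N_x$, the home of $z$ is $N_z$, and the remaining variables have home $N_y$.

Name each conflict so that $\lambda'$ is not chosen. Place $(t,t')$ on those nodes and edges of the triangle of $\lambda$ that contain $t_\lambda$, and give it the home of $t_\lambda$. Join the two clauses' nodes $N_y$ by a *link* whose separator is the hexagon of $\lambda'$. Add these six variables to the node $N_y$ of $\lambda$. Finally, connect any separate components by edges with empty separators.

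Every family lies in its home. Each variable occupies a tree, since the links from one clause lead to distinct clauses. The size is at most $4m+3+6(36+6)=4m+255$.

We verify Corollary 1. No arc leaves a torus, so there are three kinds of directed path.

1. *Within a clause.* All members of a bundle have the same home and the same route to each of their children among $x,y,z$. The ends of the path therefore determine its route.
2. *Ending in a torus, and starting there or in the clause of $\lambda$.* Replace each $(t,t')$ by $t_\lambda$ and drop repetitions. This gives a path of the first kind with the same route.
3. *From the clause of $\lambda'$ into the torus.* Since $y$ has no child in $Z$, the path ends at some $(y,t)$, and its part inside the torus has trivial route. Paths through $t_{\lambda'}$ are covered by the first case. Any other path starts at a root of the hexagon of $\lambda'$. As $\lambda'$ is not chosen, that root has home $N_y$, and every path from it to $(y,t)$ has a route that cancels to the link. □

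For the converse we use a standard fact (Serre 1980, Section I.6.4). An automorphism of a tree that fixes no node or edge translates a unique two-way infinite path, its *axis*, and every nonempty invariant subtree contains the axis. If two such automorphisms commute, each preserves the axis of the other, so their axes coincide.

**Lemma 4** *If $D$ has an exact join graph of size less than $5m$, then the formula is satisfiable.*

*Proof* By Corollary 1 and $(*)$, a cycle made of two directed paths with the same ends always lifts to a closed cycle in $\tilde D$. In particular, bundles lift as units: among the parents of a copy of $x$, $y$ or $z$, the members of one bundle belong to a single copy of its root.

Fix a clause and a copy $\tilde y$. Let $\tilde A,\tilde B$ be its parent bundles, and let $\tilde x,\tilde z$ be their respective children above $x,z$. Let $\mu$ be the median in $\tilde\Gamma$ of the homes of $\tilde x,\tilde y,\tilde z$. It lies on the path between any two of these homes, so it contains $\tilde A\cup\tilde B$.

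For an occurrence $\lambda$ in this clause, lift its hexagon from $\tilde y$ in the order displayed above. The lift ends at $g\tilde y$ for a unique deck transformation $g$. Call $\lambda$ *open* if $g\ne1$. Changing $\tilde y$ only conjugates $g$, so this is well defined. We establish four claims.

(i) *If $\lambda$ is not open, then $\mu$ contains a copy of every variable of $W_\lambda$.* In this case $\tilde x$ and $\tilde z$ have the same copy of $W_\lambda$ as parents.

(ii) *If $\lambda$ is open, every node on the axis of $g$ contains copies of at least $m$ bundle variables of this clause.* Repeating the hexagon gives an infinite lifted path invariant under $g$. For $j=1,\dots,m$, let *strand $j$* consist of the $j$th members of the bundles along this path. Consecutive members share a child, so their trees intersect. Their union is a subtree invariant under $g$, and hence contains the axis. Each strand thus contributes a variable to each node of the axis.

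(iii) *If $\lambda$ is open and $\mu$ is off the axis, then $\mu$ contains a copy of every variable of $W_\lambda$.* Let $C$ be the component of $\tilde\Gamma-\mu$ containing the axis. The homes of $\tilde x$ and $\tilde z$ are not both in $C$. Suppose that of $\tilde z$ is not; the other case is symmetric, using $g^{-1}$.

Consider the half of strand $j$ that leaves $\tilde z$ through $W_\lambda$. Its trees have a connected union containing the home of $g^n\tilde z$ for every $n\ge0$. For large $n$ this home is in $C$, since its nearest point on the axis differs from that of $\mu$. So some member of this half-strand occurs in $\mu$. The members coming from $A$ and $B$ are proper translates of copies already in $\mu$, and no node contains two copies of one variable. Hence that member is a copy of the $j$th variable of $W_\lambda$.

(iv) *If $\lambda$ and a conflicting occurrence $\lambda'$ are both open, every node on the axis of $g$ contains copies of at least $m$ bundle variables of the clause of $\lambda'$.* Lift $y_\lambda\to(y,y)\leftarrow y_{\lambda'}$ to $\tilde y\to o\leftarrow\tilde y'$, and let $g'$ be the transformation of $\lambda'$ at $\tilde y'$.

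The arcs $t_\lambda\to(t,y)$ join the hexagon of $\lambda$ to the cycle $Z\times\{y\}$ by six squares. Each square consists of two directed paths with the same ends, so it lifts to a closed cycle. Therefore $Z\times\{y\}$ lifts from $o$ to $go$. Similarly, $\{y\}\times Z$ lifts from $o$ to $g'o$.

The squares of the torus are of the same type, and they transform one order of traversing these two cycles into the other. Thus $gg'o=g'go$, and so $gg'=g'g$. The axes of $g$ and $g'$ coincide, and (ii) applied to $\lambda'$ proves the claim.

Call an occurrence *good* if it is open and no conflicting occurrence is open. By (i), (iii) and (iv), an occurrence $\lambda$ that is not good puts $m$ variables into $\mu$. They come from $W_\lambda$ or from a clause in conflict with $\lambda$. Different occurrences of the clause conflict with different clauses, so these contributions are disjoint from each other and from $\tilde A\cup\tilde B$.

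If the clause had no good occurrence, $\mu$ would contain at least $5m$ variables, and so would its image in $\Gamma$. Hence every clause has a good occurrence. No two good occurrences conflict, so the formula is satisfiable. □

**Theorem 4** *For every fixed $m\ge256$, it is NP-hard to distinguish DAGs that have an exact join graph of size at most $4m+255$ from DAGs whose exact join graphs all have size at least $5m$. In particular, deciding whether an exact join graph of size at most $1279$ exists is NP-hard. So is approximating the least size within any constant factor below $5/4$.*

*Proof* The DAG is built in polynomial time, and Lemmas 3 and 4 give the first statement. The other two follow by taking $m=256$ and by taking $m$ large. □

## 7 Conclusion

The registers and ancestral numbering of Butz et al. (2009) do not depend on a tree. For positive CPTs and no evidence, they compute the unique positive fixed point of IJGP on any join graph, filling each register once. All single-variable marginals are exact, for all such CPTs, precisely when directed paths with common ends have equivalent routes. Cycles can reduce the node size from linear to constant, but they save at most $\beta(D)$ separators, and the best saving is NP-hard to find.

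Evidence on a set closed under ancestors is also covered, since instantiating and deleting that set leaves a BN without evidence. General evidence is not covered. Observed leaves can encode any positive Markov network, and loopy propagation can then have several fixed points.
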